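# Lifting Geometric Fabrics to Underactuated Robots: Exact Energy Shaping Along a Manifold of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric fabrics are designed for robots that can produce any acceleration. An underactuated robot can imitate a mechanical system only if matching equations hold, and the general existence theorems for these equations are local and stop at two degrees of underactuation. We prove a nonlocal lifting theorem for every degree of underactuation. Take a smooth frictionless robot. On its manifold of linearly controllable equilibria, design any forced fabric with a Riemannian metric, a smooth potential, and locally Lipschitz bending and positive definite damping. Slow the design by a sufficiently small factor $\varepsilon$. Then, near any compact sublevel set of the potential, static Lipschitz feedback turns the whole robot exactly into a forced fabric with semidefinite damping. The lifted potential has exactly the designed critical points, and the robot follows the designed motions to within $O(\varepsilon)$ over bounded design time. The lifted kinetic energy is piecewise quadratic, with a mass that switches with the direction of motion. We also show that a smooth Finsler energy can be attained only when the classical matching equations have a solution.

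## I. Introduction

Energy shaping controls a robot by making it move like another mechanical system. Geometric fabrics [1] enlarge the class of target systems by letting the mass depend on the direction of motion and by bending paths with forces that do no work. The designer puts the behavior into the geometry and the goal into a potential, and total energy certifies convergence.

This assumes that the robot can produce the acceleration that the fabric requests. Balancing robots, cranes and flexible arms cannot. For them the target must satisfy a system of partial differential equations, the matching equations. With $k$ unactuated degrees of freedom there are $k(k+1)(k+2)/6$ equations for the kinetic energy alone [9]. Finding one solution near one equilibrium is already difficult. Behavior design needs a solution over a whole workspace, with prescribed goals and prescribed paths.

We show that direction-dependent mass provides such solutions. The design is made on the set of configurations where the robot can be held at rest, which has one dimension per actuator. It is then lifted to a fabric on all degrees of freedom. The main tool is the sign switch that [1] uses to ignore an obstacle when moving away from it. A finite family of these switches removes energy in the unactuated directions, and this absorbs the error in the kinetic matching equations.

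For smooth frictionless robots, near a compact set of linearly controllable equilibria, we obtain the following results.

1. Every sufficiently slowed design with a Riemannian metric lifts to an exact fabric, with no restriction on the degree of underactuation.
2. The lift preserves the critical points of the potential and approximates the designed trajectories. For a Morse potential, almost every trajectory in an invariant energy sublevel set reaches a local minimum.
3. Smooth Finsler energies give no relief from the classical matching equations, so the switches are what makes the construction work.

Section III fixes the setting. Section IV states the lifting theorem and the three steps behind it. Section V gives the feedback law and an example. The proofs are in the appendices.

## II. Related Work

Fabrics and energization are developed in [1], [2], and [3] extends them to moving references and nonholonomic bases. For fully actuated robots, Koditschek [4] showed that a damped mechanical system inherits the limit behavior of the gradient flow of its potential. Navigation functions [5] then give almost global obstacle avoidance. Our theorem is an underactuated counterpart that also reproduces the transient motion.

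The matching equations come from controlled Lagrangians [6] and from interconnection and damping assignment [7]. Chang [8], [9] characterized local solvability for linear systems and for one degree of underactuation; see also [10], [11]. Ng, Chang and Labahn [12] gave local sufficient conditions for two degrees of underactuation. These are the strongest general existence theorems that we know. Global results are available under structural assumptions on the robot [13], and recent work [14], [15] also needs structural or integrability conditions. Allowing dissipative forces in the matching problem is due to [16]. The targets used there have quadratic kinetic energy.

Embedding a simple model in a complicated body is the idea of templates and anchors [17]. Kvalheim [18] embeds first-order dynamics in fully actuated systems and finds obstructions for underactuated ones when the template lives on the whole configuration space. It is classical that feedback can move a system slowly along controllable equilibria [19]. What is new here is that one time-invariant feedback does this while making the closed loop exactly a fabric with the designed critical points.

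Our proof borrows three ideas: the skew compensating matrices of Shizuta and Kawashima [20], Gromov's principle that underdetermined linear equations can be solved by differentiation [21, §2.3.8], and the strong-potential limit of Rubin and Ungar [22].

## III. Background

### A. Gated fabrics

Let $Q$ be a smooth $n$-manifold and write $v=\dot q$. We identify a metric with the map from vectors to covectors that it defines. Norms and distances refer to fixed auxiliary metrics. A function is HD$k$ if it is positively homogeneous of degree $k$ in $v$.

**Definition III.1.** A *gated energy* is a function

$$L(q,v)=\tfrac12 g(v,v)-\kappa\sum_{j=1}^N w_j|w_j|,\qquad w_j=\vartheta_j(v), \tag{1}$$

where $g$ is a smooth Riemannian metric, the $\vartheta_j$ are smooth one-forms, and $g-2\kappa\sum_j\pm\,\vartheta_j\otimes\vartheta_j$ is positive definite for every choice of signs.

Since $-w|w|=2\cdot\mathbf 1_{w<0}\,w^2-w^2$, this is a Riemannian energy plus switched rank-one terms like the barrier energies of [1]. The $\vartheta_j$ need not be differentials of task coordinates. The function $L$ is HD2 and strongly convex in $v$, and it has a locally Lipschitz gradient.

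For each sign pattern of the $w_j$, with zero counted as positive, $L$ agrees with a classical kinetic energy. We write $M(q,v)\ddot q+\xi(q,v)$ for the Euler–Lagrange expression of that energy. Thus $\partial_vL=Mv$. A *forced gated fabric* is a system

$$M\ddot q+\xi+f=-d\psi-Bv. \tag{2}$$

Here the bending term $f$ is HD2 with $v\cdot f=0$, the potential $\psi$ is smooth, and $B(q,v)$ is symmetric, positive semidefinite and locally bounded. This is the forced fabric equation of [1], with semidefinite damping as is usual under underactuation. Its total energy is $H=L+\psi$.

### B. Energy shaping under underactuation

The robot is

$$\nabla_v v=-a(q)+G(q)u,\qquad u\in\mathbb R^m,\quad 1\le m<n. \tag{3}$$

Here $\nabla$ is a smooth torsion-free connection, $a$ is a smooth vector field, and $G$ is smooth with independent columns $G_1,\dots,G_m$. For a frictionless Lagrangian robot, $\nabla$ is the Levi-Civita connection of the inertia and $a$ is the gradient of the potential energy.

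Let $\pi:TQ\to TQ/\operatorname{range}G$ be the quotient map. The robot can be held at rest where $\pi a=0$. At such an equilibrium let $S$ be the derivative of $\pi a$. By the Hautus test [23], the linearization is controllable exactly when

$$S-\lambda\pi\ \text{ is onto for every }\lambda\in\mathbb C. \tag{4}$$

Taking $\lambda=0$ shows that the linearly controllable equilibria form an $m$-dimensional submanifold $\mathcal E$, with $T\mathcal E=\ker S$.

For a metric $g$, put

$$y_0=G^Tgv,\qquad W=\{v:y_0=0\},\qquad T(v)=\tfrac12(\nabla_vg)(v,v).$$

After the gyroscopic forces are eliminated, the classical matching equations [9] read

$$\pi g^{-1}d\psi=\pi a,\qquad T|_W=0. \tag{5}$$

On $W$ the actuators cannot change the shaped energy, and its rate of change is the cubic form $T$. A cubic form that is nonpositive on a subspace vanishes there. This is why dissipation cannot relax the second equation.

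## IV. Lifting Fabrics

### A. The lifting theorem

A *design* on an open set $\mathcal S\subset\mathcal E$ is a system

$$\mu\nabla^\mu_{s'}s'+b(s,s')=-d\varphi(s)-B_0(s,s')s'. \tag{6}$$

The Riemannian metric $\mu$ and the potential $\varphi$ are smooth. The bending term $b$ is locally Lipschitz and HD2, with $x\cdot b(s,x)=0$. The damping $B_0$ is locally Lipschitz, symmetric and positive definite. These data need have no relation to the robot's dynamics.

**Theorem IV.1 (Lifting).** *Take a robot (3) and a design (6). Let $c_0<c_1$ be such that $\mathcal K=\{\varphi\le c_1\}$ is compact, and let $\mathcal O\subset Q$ be an open set containing $\mathcal K$. There is an open set $\mathcal U$ with $\mathcal K\subset\mathcal U\subset\mathcal O$ such that, for every sufficiently small $\varepsilon>0$, some locally Lipschitz feedback $u_\varepsilon(q,v)$ on $T\mathcal U$ has the following properties.*

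*(a) Exactness. The closed loop is a forced gated fabric (2), for all $q\in\mathcal U$ and all velocities.*

*(b) Critical points. The critical points of its potential $\psi$ are exactly those of $\varphi$ in $\mathcal S\cap\mathcal U$. They have the same index and nullity, and $\psi=\varepsilon^2\varphi$ there.*

*(c) Convergence. There is a compact forward invariant set $\mathcal X_\varepsilon\subset T\mathcal U$, within $O(\varepsilon)$ of $\mathcal K\times\{0\}$, that contains $(s,\varepsilon x)$ for every $(s,x)\in T\mathcal S$ with $\frac12\mu(x,x)+\varphi(s)\le c_0$. Every trajectory in $\mathcal X_\varepsilon$ approaches the set of rest states at critical points of $\varphi$. If the critical points in $\mathcal K$ are nondegenerate, almost every trajectory in $\mathcal X_\varepsilon$ converges exponentially to a local minimum.*

*(d) Behavior. For $(s,x)$ as in (c), let $\bar s$ solve (6) from $(s,x)$ and let $q$ be the robot's trajectory from $(s,\varepsilon x)$. For every $t_1$ there is $C$, independent of $\varepsilon,s,x$, such that*

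$$\operatorname{dist}\big((q(t),\dot q(t)/\varepsilon),\,(\bar s(\varepsilon t),\bar s'(\varepsilon t))\big)\le C\varepsilon,\qquad 0\le t\le t_1/\varepsilon.$$

*If a given $\bar s$ converges to a nondegenerate local minimum, then $q$ converges to the same point for small $\varepsilon$, and the supremum of this distance over all $t\ge0$ tends to zero with $\varepsilon$.*

*Proof.* See Appendix B-D. ∎

The next three subsections construct the lifted energy. We treat $\sigma=\varepsilon^2$ as an extra real variable and put $Z=\mathcal K\times\{0\}\subset Q\times\mathbb R$. Tensor fields are smooth in $(q,\sigma)$ on a neighborhood of $Z$, which we shrink finitely many times. The operators $d$ and $\nabla$ act on $q$ only.

### B. Matching the potential

The first equation in (5) can always be solved with the designed critical points.

**Lemma IV.2.** *Near $Z$ there are a function $\psi$, a metric $g$ and a vector field $F$ with*

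$$\pi F=\pi a,\qquad gF=d\psi. \tag{7}$$

*In a suitable tubular neighborhood of $\mathcal S$, with base point $\rho$ and fiber coordinate $z$, they satisfy:*

1. *$\psi=\psi^0+\sigma\,\varphi\circ\rho$, where $\psi^0$ is a positive definite quadratic form in $z$ on each fiber.*
2. *$F$ vanishes exactly where $z=0$ and $\sigma\,d\varphi=0$.*
3. *At $z=0$, $\sigma=0$, the metric $g$ restricts to $\mu$ on $T\mathcal S$. The map $A=\nabla F$ is $g$-self-adjoint and positive semidefinite there, has kernel $T\mathcal S$, and has no eigenvector in $W$.*

*Proof.* See Appendix B-A. ∎

The vector $-F$ will be the robot's acceleration when released from rest. We say that a tensor field is *in $I^d$* if it is obtained by inserting $F$ into $d$ slots of a smooth tensor field. Equivalently, its components lie locally in the $d$th power of the ideal generated by the components of $F$.

### C. Matching the kinetic energy in one direction

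We solve the kinetic equation only for velocities parallel to $F$.

**Theorem IV.3.** *One can add an element of $I^3$ to $\psi$ and an element of $I$ to $g$, keeping $F$ and (7), and find a smooth $\mathbb R^m$-valued quadratic form $U$, so that the cubic form $\widehat T=T+y_0\cdot U$ satisfies*

$$\widehat T\in I,\qquad \widehat T(F)=0. \tag{8}$$

*Consequently, near $Z$ and for all $v$,*

$$|\widehat T(v)|\le C\,|F\wedge v|\,|v|^2. \tag{9}$$

*Proof.* See Appendix B-B. ∎

From now on $\psi$ and $g$ denote the corrected objects.

### D. Absorbing the remainder with gates

We use gates $w_j=\Omega_j(v,F)$, where the $\Omega_j$ are two-forms. Since $\Omega_j(F,F)=0$, they leave the potential equation undisturbed. Controllability lets us choose them so that every $w_j$ increases when $v\in W$. Each term $-w_j|w_j|$ then loses energy at a rate comparable to $|w_j||v|^2$, which is the size of the error in (9).

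**Lemma IV.4.** *There are smooth two-forms $\Omega_1,\dots,\Omega_N$ and $\kappa>0$ such that, near $Z$, formula (1) with $w_j=\Omega_j(v,F)$ is a gated energy with $MF=d\psi$. Put $y=G^TMv$ and $|w|=\sum_j|w_j|$, and define $u_0$ by $Gu_0=a-F$. Under the feedback*

$$u=u_0+U(v)-2\kappa|w|\,y+u_1, \tag{10}$$

*the energy $H=L+\psi$ satisfies, for all $v$ and $u_1$,*

$$\dot H\le-|w|\,|v|^2+y\cdot u_1. \tag{11}$$

*A motion along which $w$, $y$ and $u_1$ vanish identically is at rest at a zero of $F$.*

*Proof.* See Appendix B-C. ∎

### E. Smooth Finsler energies are rigid

**Theorem IV.5.** *Let $\mathcal U$ be an open set in which the equilibria of (3) are nowhere dense. Suppose a feedback puts (3) in the form (2) on $T\mathcal U$, with an HD2 energy $L$ that is smooth and has positive definite velocity Hessian for $v\ne0$. Then some Riemannian metric $g$ solves (5) with the same potential $\psi$.*

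*Proof.* See Appendix B-E. ∎

It follows that Theorem IV.1, in its stated generality, fails with smooth energies in place of gated ones. Take $m=1$ and $n\ge5$, and fix $a$ and $G$ with a linearly controllable equilibrium. For each $(r+1)$-jet of $g$ there, the equation $T|_W=0$ places $\binom{n+1}{3}\binom{n+r}{n}$ independent affine conditions on the $r$-jet of $\nabla$. The jets of $g$ have dimension $\binom{n+1}{2}\binom{n+r+1}{n}$, which is smaller for large $r$. So almost every jet of a connection admits no $g$. This count is over all connections, including those that do not come from an inertia tensor.

## V. Designing with Lifted Fabrics

### A. The feedback law

It remains to supply the designed bending and damping through $u_1$. Evaluate $g$ and $U$ on $\mathcal S$ at $\sigma=0$. By Lemma IV.2, the map $Y:T\mathcal S\to\mathbb R^m$, $Yx=G^Tgx$, is invertible. For curves in $\mathcal S$, write $\nabla_{\dot s}\dot s=\nabla^\mu_{\dot s}\dot s+J(\dot s)$, where $J$ is quadratic. The construction so far produces its own bending term

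$$b_0(s,x)=g\big(J(x)-GU(x),\,\cdot\,\big)\big|_{T\mathcal S}.$$

This term does no work. Along a $\mu$-geodesic, $g(\dot s,\dot s)$ is constant, so $T(x)+g(J(x),x)=0$. Hence $x\cdot b_0=-\widehat T(x)$, which is zero by (8) because $F=0$ there.

The feedback of Theorem IV.1 is (10) with $\sigma=\varepsilon^2$ and

$$u_1=-\varepsilon^2\,Y^{-T}\big[(b-b_0)(\rho,x)+B_0(\rho,x)x\big],\qquad x=Y^{-1}y/\varepsilon, \tag{12}$$

where $Y$ is evaluated at $\rho(q)$.

The lifted energy does not depend on $b$ or $B_0$. Geometric policies can therefore be added or replaced without repeating the construction. By the energization theorem of [1], any locally Lipschitz HD2 geometry on $\mathcal S$ can supply the unforced paths of (6).

### B. Example: carrying a stack of inverted pendulums

A cart moves in the plane under a horizontal force and carries a chain of $k$ spherical pendulums, each a massless link ending in a point mass. Here $m=2$, and $2k$ degrees of freedom are unactuated.

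Linearize at an upright configuration, using the horizontal positions of the masses as coordinates. In each horizontal direction the mass matrix is diagonal, and the stiffness matrix is tridiagonal with nonzero off-diagonal entries. An eigenvector with zero cart component is therefore zero. So every upright configuration is linearly controllable.

Let the workspace be a disk containing disjoint circular columns. Let $\varphi$ be a navigation function for it [5], that is, a Morse function with a single local minimum that takes its maximum value $1$ exactly on the boundary. Let $\mathcal O$ be the collision-free configurations of the whole robot, and choose any $\mu,b,B_0$ and $c_0<c_1<1$.

For every $k$ and small $\varepsilon$, Theorem IV.1 gives an exact fabric whose invariant set contains every upright rest state with $\varphi\le c_0$. No trajectory in that set collides, and almost every one reaches the goal with the stack upright.

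## VI. Conclusion

Near its linearly controllable equilibria, a frictionless underactuated robot can run a slowed fabric designed as though the robot were fully actuated, and the closed loop is itself a fabric. Sign-switched mass makes this possible at every degree of underactuation.

The theorem does not estimate the admissible $\varepsilon$, and it does not cover maneuvers far from equilibrium, such as swing-up. Friction in passive joints and designs whose own metric depends on velocity remain open.

## Appendix A: Additional Lemmas

The first lemma solves the linearized problem smoothly along all of $\mathcal S$.

**Lemma A.1.** *On $TQ|_{\mathcal S}$ there are a smooth inner product $g$ extending $\mu$ and a smooth $g$-self-adjoint map $A\succeq0$ with $\pi A=S$ and $\ker A=T\mathcal S$. No eigenvector of $A$ lies in $W$. In particular, $TQ|_{\mathcal S}=T\mathcal S\oplus W$.*

*Proof.* We seek a positive definite cometric $K$ for which $\Lambda=\pi KS^T$ is symmetric and positive definite. This condition is convex in $K$, so by a partition of unity it is enough to satisfy it locally.

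Let $E_0$ be a smooth right inverse of $S$. The pair $(\pi E_0,\pi|_{T\mathcal S})$ is controllable. Indeed, suppose a complex covector $\omega$ annihilates $\pi T\mathcal S$ and satisfies $\omega\pi E_0=\lambda\omega$. Then $\omega\pi=\lambda\omega S$ on both $T\mathcal S$ and the range of $E_0$, and hence everywhere. So $\omega=0$, by (4) if $\lambda\neq0$ and by surjectivity of $\pi$ if $\lambda=0$.

By pole placement [23], we can add to $E_0$ a map into $T\mathcal S$ and obtain a right inverse $E$ such that $\pi E$ has simple positive eigenvalues at a given point. The same then holds nearby. Let $e_i$ be smooth eigenvectors and put

$$\Sigma=\sum_i e_ie_i^T,\qquad K=E\Sigma E^T+\mu^{-1}.$$

Then $\pi KS^T=\pi E\Sigma$ is symmetric and positive definite.

With a global $K$, set $A=KS^T\Lambda^{-1}S$. Then $\pi A=S$, and $K^{-1}A$ is symmetric and positive semidefinite with kernel $T\mathcal S$. Let $g$ equal $K^{-1}$ on the range of $A$ and $\mu$ on $T\mathcal S$, with these two subspaces orthogonal. The map $A$ remains self-adjoint.

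Finally, if $v\in W$ and $Av=\lambda v$, then $gv=\omega\pi$ for some $\omega$, and $\omega(S-\lambda\pi)=0$. So $v=0$ by (4). ∎

The second lemma lets us restore (7) after changing $\psi$.

**Lemma A.2.** *If $\theta\in I^d$ is a one-form and $d\ge2$, there is a symmetric tensor $\delta g\in I^{d-1}$ with $\delta g\,F=\theta$.*

*Proof.* Write $\theta(v)=\Gamma(v;F,F)$, with $\Gamma\in I^{d-2}$ symmetric in its last two slots. Take the Christoffel combination

$$\delta g(v,v')=\Gamma(v;v',F)+\Gamma(v';v,F)-\Gamma(F;v,v'). \tag{13}$$

The last two terms cancel when $v'=F$. ∎

For a homogeneous polynomial $\tau$ and a linear map $A$, put

$$\partial_A\tau(v)=d\tau_v(Av),\qquad P_A=\partial_A^2-2\partial_{A^2}.$$

**Lemma A.3.** *Let $A$ be diagonalizable over $\mathbb R$, with no eigenvector in the kernel of a linear map $y_0$. For $d\ge3$, every homogeneous polynomial of degree $d$ has the form $P_A\tau+y_0\cdot\omega$, with $\tau$ and $\omega$ homogeneous of degrees $d$ and $d-1$.*

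*Proof.* Use eigencoordinates. If the factors of a monomial have eigenvalues $\lambda_1,\dots,\lambda_d$, then $P_A$ multiplies it by

$$\Delta=\ell^2-2\sum_i\lambda_i^2,\qquad \ell=\sum_i\lambda_i.$$

Call a monomial *bad* if it is not of the required form. A bad monomial has $\Delta=0$.

Since $y_0$ is injective on each eigenspace, any coordinate equals a combination of the components of $y_0$ plus a combination of coordinates with other eigenvalues. So, for each $i$, we can replace the $i$th factor of a bad monomial by a factor with eigenvalue $\lambda_i'\ne\lambda_i$ and obtain another bad monomial. The numbers $\lambda_i$ and $\lambda_i'$ are the two roots of $\Delta$ as a quadratic in its $i$th argument. Their sum is $2(\ell-\lambda_i)$. The replacement therefore changes $\ell$ by the nonzero amount $2(\ell-2\lambda_i)$.

A bad monomial with maximal $\ell$ thus has $\ell<2\lambda_i$ for every $i$. Summing gives $(d-2)\ell<0$. In the same way, a bad monomial with minimal $\ell$ has $(d-2)\ell>0$. These are incompatible, so there are no bad monomials. ∎

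The last lemma solves an underdetermined equation by differentiation. Let $\mathcal D$ be the ring of scalar differential operators with smooth coefficients on an open set. Functions act by multiplication.

**Lemma A.4.** *Let $F,F_1,V$ be smooth vector fields, let $P=F^2+F_1$, and let $\eta$ be a smooth function with $V\eta\ne0$ everywhere. For each $j\ge0$ there are an integer $k$ and $D,D',D''\in\mathcal D$ such that, as operators,*

$$(F^j\eta)^k=PD+\eta D',\qquad VD=\eta D''.$$

*Proof.* The operators $PD+\eta D'$ with $VD\in\eta\mathcal D$ form a right ideal $\mathcal R$. The functions in $\mathcal R$ form an ideal $\mathfrak a$ containing $\eta$. We must show that every $F^j\eta$ lies in the radical of $\mathfrak a$.

Put $h=F\eta$ and $\widehat V=V/(V\eta)$. The choice $D=\eta^2$ is allowed and gives $PD\equiv2h^2$ modulo $\eta\mathcal D$. So $h^2\in\mathfrak a$.

The choice $D=1-\eta\widehat V$ is also allowed, since $VD=-\eta V\widehat V$. Modulo $\eta\mathcal D$, the operator $PD$ is $F^2-2hF\widehat V$ plus first-order terms. Adding $h^2\widehat V^2\in\mathcal R$, we find that $\mathcal R$ contains an operator

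$$P'=X^2+(\text{first order}),\qquad X=F-h\widehat V.$$

Suppose $\alpha^k\in\mathfrak a$, and put $\beta=X\alpha$. For $i,l\ge0$ the product rule gives

$$P'\circ\alpha^{i+2}\beta^{l+2}\in(i+2)(i+1)\,\alpha^i\beta^{l+4}+\alpha^{i+1}\beta^l\,\mathcal D.$$

So $\alpha^{i+1}\beta^l\in\mathfrak a$ implies $\alpha^i\beta^{l+4}\in\mathfrak a$. After $k$ steps, $\beta^{4k}\in\mathfrak a$.

The radical is therefore stable under $X$. It contains $h$, so it is also stable under $F=X+h\widehat V$. Since it contains $\eta$, the lemma follows. ∎

## Appendix B: Proofs of the Main Results

### A. Lemma IV.2 on the potential

Take $g$ and $A$ from Lemma A.1, and extend $g$ to a metric near $\mathcal K$. Choose a tubular neighborhood modeled on the bundle $W$, so that its fibers are tangent to $W$ along $\mathcal S$. Put

$$\psi^0=\tfrac12g_\rho(Az,z),\qquad \psi=\psi^0+\sigma\,\varphi\circ\rho.$$

The form $\psi^0$ is positive definite in $z$, and its Hessian along $\mathcal S$ is $gA$.

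Use local bundle coordinates $(\rho^i,z^j)$. The functions $\partial_z\psi$ generate the same ideal as the $z^j$, and $\partial_\rho\psi^0$ is quadratic in $z$. So the components of $d\psi$ generate the ideal

$$I'=(z^j,\ \sigma\,\partial_i\varphi).$$

We claim that

$$\pi a-\pi g^{-1}d\psi=\big(\pi a-\pi g^{-1}d\psi^0\big)-\sum_i\sigma\,\partial_i\varphi\;\pi g^{-1}d\rho^i$$

lies in $I'^2$. The first term vanishes on $\mathcal S$, with derivative $S-\pi A=0$. So it lies in $(z)^2$. On $\mathcal S$ the form $d\rho^i$ annihilates $W$, so $g^{-1}d\rho^i$ lies in the range of $G$. Thus $\pi g^{-1}d\rho^i\in(z)$, which proves the claim.

Lift this difference to a vector field $F_2\in I'^2$, and set $F=g^{-1}d\psi+F_2$. Then $\pi F=\pi a$. Near $Z$, the vector $F$ is an invertible smooth matrix times $d\psi$, so $I=I'$. This gives statement 2. Also, $\nabla F=A$ at $z=0$, $\sigma=0$.

Finally, $d\psi-gF\in I^2$. By Lemma A.2, adding an element of $I$ to $g$ gives $gF=d\psi$. This does not change $g$ at $z=0$, $\sigma=0$. ∎

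### B. Theorem IV.3 on matching in one direction

The vector field $F$ and $A=\nabla F$ stay fixed throughout. Regard vector fields as differential operators, and put

$$P=F^2-2\nabla_FF,\qquad \eta_i=G_i\psi.$$

Whenever $gF=d\psi$, we have $\eta=y_0(F)$ and

$$2T(F)=F\big(g(F,F)\big)-2g(\nabla_FF,F)=P\psi. \tag{14}$$

For a field $\tau$ of homogeneous polynomials of degree $d$, and any vector field $X$,

$$X\big(\tau(F)\big)=(\nabla_X\tau)(F)+d\tau_F(AX).$$

Use this twice with $X=F$, and once with $X=\nabla_FF=AF$. The result is

$$P\big(\tau(F)\big)\equiv(P_A\tau)(F)\pmod{I^{d+1}}. \tag{15}$$

On $Z$ the one-forms $g(G_i,A^j\,\cdot\,)$, for $1\le i\le m$ and $0\le j<n$, span the cotangent space. Indeed, their common kernel is an $A$-invariant subspace of $W$, and so is zero. Shrink the neighborhood so that they span everywhere.

At a zero of $F$, the tensor $gA$ is the Hessian of $\psi$, so $A$ is self-adjoint. Lemma A.3 therefore applies at every zero of $F$. For each $d\ge3$, the bundle map $(\tau,\omega)\mapsto P_A\tau+y_0\cdot\omega$ is onto near the zero set and has a smooth right inverse there. Tensors supported away from the zero set lie in $I$. Using a cutoff, we can therefore solve

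$$\zeta+P_A\tau+y_0\cdot\omega\in I \tag{16}$$

for any field $\zeta$ of degree $d\ge3$, on one neighborhood that does not depend on $d$.

**Step 1: making $\widehat T$ vanish with $F$.** Add $\tau(F)$ to $\psi$, where $\tau$ is cubic. View $\tau$ as a symmetric trilinear form. Restore (7) by (13), with

$$\Gamma(v;x,x')=3\tau(Av,x,x')+(\nabla_v\tau)(F,x,x').$$

Then $\delta g(v,v)\equiv6\tau(Av,v,F)-3\tau(AF,v,v)$ modulo $I^2$. Hence, modulo $I$, the change in $2T(v)$ is

$$6\tau(Av,Av,v)-3\tau(A^2v,v,v)=(P_A\tau)(v).$$

By (16) we can choose $\tau$ and $U$ so that $\widehat T\in I$.

Put $\nu=2U(F)\in I^2$ and $P_\nu=P+\sum_i\nu_iG_i$. By (14), $P_\nu\psi=2\widehat T(F)\in I^4$. It now suffices to add an element of $I^4$ to $\psi$ and an element of $I^3$ to $\nu$ so that

$$P_\nu\psi=0. \tag{17}$$

To see this, note that Lemma A.2 then restores (7) by a change of $g$ in $I^2$, and the change of $\nu$ comes from a change of $U$ in $I$. Both changes preserve $\widehat T\in I$, and (17) says that $\widehat T(F)=0$.

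**Step 2: solving to every order.** Suppose $P_\nu\psi=\zeta(F)$, with $\zeta$ of degree $d\ge4$. Solve (16). Add $\tau(F)$ to $\psi$ and $\omega(F)$ to $\nu$. The new residual is

$$\zeta(F)+P\big(\tau(F)\big)+\omega(F)\cdot\eta+\sum_i\big(\nu_i+\omega_i(F)\big)\,G_i\big(\tau(F)\big).$$

The last sum lies in $I^2\cdot I^{d-1}$. The other terms add up to an element of $I^{d+1}$, by (15), (16) and $\eta\equiv y_0(F)$ modulo $I^2$. By induction we obtain series of corrections that solve (17) to every order.

We sum them by Borel's method, on a relatively compact neighborhood where $|F|\le1$. Let $\theta_d\in I^d$ be tensor fields, and let $\chi$ be a cutoff supported in $[-1,1]$ that equals $1$ near $0$. The derivatives of order $j<d$ of $\chi(|F|^2/r^2)\theta_d$ are bounded by $C_d|F|^{d-j}$, uniformly for $r\le1$. They vanish where $|F|\ge r$. For $r=r_d$ small enough, they are therefore at most $2^{-d}|F|^{d-1-j}$.

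The cut-off series thus converges in $C^\infty$. Its difference from $\sum_{d\le l}\theta_d$ has derivatives of order $j\le l$ that are $O(|F|^{l-j})$. We apply this to the tensors obtained from the corrections by leaving four slots free for $\psi$ and three for $\nu$. The summed corrections then lie in $I^4$ and $I^3$.

The residual $e=P_\nu\psi$ is now *flat*, meaning that each of its derivatives is $O(|F|^l)$ for every $l$. A flat function stays smooth and flat when multiplied by a function on $\{F\neq0\}$ whose derivatives are each bounded by a power of $1/|F|$. In particular, flat functions lie in every $I^d$.

**Step 3: splitting the flat residual.** By induction on $j$, we have $F^j\eta_i=\theta_{ij}(F)$, where $\theta_{ij}\equiv g(G_i,A^j\,\cdot\,)$ modulo $I$. These one-forms span near $Z$. So, for some $c>0$,

$$\max_{i,\ j<n}|F^j\eta_i|\ge3c|F|.$$

On $\{F\ne0\}$, build a partition of unity from smooth functions of the ratios $F^j\eta_i/|F|$. It splits $e$ into finitely many flat functions $e_{ij}$, with $|F^j\eta_i|\ge2c|F|$ and $|\theta_{ij}|\ge2c$ on the support of $e_{ij}$.

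At a point of $Z$ where $|\theta_{ij}|\ge2c$ and $j\ge1$, we have $AG_i\ne0$. Since $A\succeq0$ there, $G_i\eta_i=g(G_i,AG_i)>0$. By compactness, after shrinking, $G_i\eta_i\ge2c'>0$ on the support of $e_{ij}$ whenever $j\ge1$.

A flat change of $\psi$, followed by another shrinking, keeps the weaker bounds $|F^j\eta_i|\ge c|F|$ and, for $j\geq1$, $G_i\eta_i\ge c'$ on this support.

**Step 4: removing the pieces.** We remove the $e_{ij}$ one at a time by flat changes, always using the current $\psi$, $\eta$ and $\nu$.

For $j=0$, subtract $e_{i0}/\eta_i$ from $\nu_i$.

For $j\ge1$, apply Lemma A.4 to $P_\nu$, $V=G_i$ and $\eta=\eta_i$ on the set $\{G_i\eta_i>0\}$. Put

$$\alpha=-e_{ij}/(F^j\eta_i)^k.$$

The functions $\alpha$, $D\alpha$, $D'\alpha$ and $D''\alpha$ are supported in $\{G_i\eta_i\ge c'\}$, and they extend by zero to flat functions. The lemma gives

$$P_\nu D\alpha=-e_{ij}-\eta_iD'\alpha,\qquad G_i(\psi+D\alpha)=\eta_i(1+D''\alpha).$$

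Add $D\alpha$ to $\psi$, and add $D'\alpha/(1+D''\alpha)$ to $\nu_i$. The denominator is nonzero near $Z$. The residual changes by exactly $-e_{ij}$.

After finitely many such steps, (17) holds. This proves (8).

For (9), suppose $F\ne0$, and split $v=v_\parallel+v_\perp$ along and across $F$. Since $\widehat T(v_\parallel)=0$ and the coefficients of $\widehat T$ are $O(|F|)$,

$$|\widehat T(v)|\le C|F|\,|v_\perp|\,|v|^2=C|F\wedge v|\,|v|^2.$$

Where $F=0$, both sides vanish. ∎

### C. Lemma IV.4 on the gates

At a point of $Z$, let $v_\lambda$ be the component of $v$ in the $\lambda$-eigenspace of $A$. Following the idea of [20], define the two-form

$$\Omega(v,v')=\sum_{\lambda\ne\lambda'}\frac{y_0(v_\lambda)\cdot y_0(v'_{\lambda'})}{\lambda-\lambda'}.$$

Symmetrizing the sum gives

$$\Omega(v,Av)+|y_0(v)|^2=\tfrac12|y_0(v)|^2+\tfrac12\sum_\lambda|y_0(v_\lambda)|^2.$$

This is positive definite, because no eigenvector lies in $W$.

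Positivity of the left side is an open convex condition on $\Omega$. A partition of unity therefore gives a smooth two-form that satisfies it on all of $Z$. Take this form together with finitely many small perturbations of it. We obtain $\Omega_1,\dots,\Omega_N$ that span the two-forms at each point near $\mathcal K$ and satisfy

$$\Omega_j(v,Av)+|y_0|^2\ge2c|v|^2\quad\text{on }Z.$$

Spanning and (9) give $|\widehat T(v)|\le C_1|w||v|^2$. Fix $\kappa$ with $2\kappa c\ge C_1+1$.

The one-forms $\vartheta_j=\Omega_j(\cdot,F)$ are $O(|F|)$. So (1) is a gated energy near $Z$, and $y=y_0+O(|F|^2|v|)$. Since $\vartheta_j(F)=0$, we have $MF=gF=d\psi$.

Write $u'=-2\kappa|w|y+u_1$, so that $\nabla_vv=-F+GU(v)+Gu'$. Using $\Omega_j(F,F)=0$, we get

$$\dot w_j=\gamma_j(v)+\vartheta_j(Gu'),\qquad \gamma_j=\Omega_j(v,Av)+(\nabla_v\Omega_j)(v,F)+\vartheta_j(GU(v)).$$

The last two terms of $\gamma_j$ are $O(|F||v|^2)$. After shrinking, $\gamma_j+|y|^2\ge c|v|^2$.

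The derivative of $\frac12g(v,v)+\psi$ is $\widehat T+y_0\cdot u'$. Also,

$$y\cdot u'=y_0\cdot u'-2\kappa\sum_j|w_j|\,\vartheta_j(Gu').$$

Therefore

$$\dot H=\widehat T-2\kappa\sum_j|w_j|\gamma_j+y\cdot u'=\widehat T-2\kappa\sum_j|w_j|\big(\gamma_j+|y|^2\big)+y\cdot u_1,$$

and (11) follows from the choice of $\kappa$.

If $w$, $y$ and $u_1$ vanish along a motion, then $0=\dot w_j=\gamma_j\ge c|v|^2$. So $v\equiv0$, and the equation of motion gives $F=0$. ∎

### D. Theorem IV.1 on lifting

Choose $\mathcal U\subset\mathcal O$ so that the constructions hold on $\mathcal U$ for all small $\sigma$. Use the feedback (10), (12). It is locally Lipschitz, because $y$ and $|w|$ are.

The input $u_1$ is the sum of an HD2 term orthogonal to $y$ and the term $-\varepsilon Ry$, where $R=Y^{-T}B_0Y^{-1}\succ0$. By (11),

$$\dot H\le-|w||v|^2-\varepsilon\,y\cdot Ry. \tag{18}$$

**(a)** In coordinates, the closed-loop acceleration is $-F-\varepsilon GRy$ plus an HD2 term. Since $MF=d\psi$ and $y=G^TMv$,

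$$M\ddot q+\xi+\tilde f=-d\psi-\varepsilon MGRG^TMv$$

for a locally bounded HD2 covector $\tilde f$.

We have $\dot H=v\cdot(M\ddot q+\xi+d\psi)$. This also holds where a gate switches, because $L$ and each adjacent quadratic piece have the same first derivatives there. Comparison with (18) gives $v\cdot\tilde f\ge0$.

Put $\beta=v\cdot\tilde f/(2L)$, with $\beta=0$ at $v=0$. Then (2) holds with

$$f=\tilde f-\beta Mv,\qquad B=\varepsilon MGRG^TM+\beta M.$$

The term $f$ is HD2 and does no work, and $B$ is positive semidefinite and locally bounded.

**(b)** By (7), the critical points of $\psi$ are the zeros of $F$, which Lemma IV.2 identifies. Corrections in $I^3$ have zero value and zero Hessian there. So the value is $\varepsilon^2\varphi$, and the Hessian is the direct sum of $\varepsilon^2\operatorname{Hess}\varphi$ and a positive definite form.

**(c)** Since $|F|\le C(|z|+\varepsilon^2)$, for small $r_0$ and $\varepsilon$ we have

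$$\psi\ge\varepsilon^2\varphi(\rho)+c|z|^2-C\varepsilon^6 \tag{19}$$

on the compact tube $\mathcal T=\{\rho\in\mathcal K,\ |z|\le r_0\}\subset\mathcal U$. Fix $c_2\in(c_0,c_1)$, and let

$$\mathcal X_\varepsilon=\{(q,v):q\in\mathcal T,\ H\le\varepsilon^2c_2\}.$$

By (19), for small $\varepsilon$ this compact set has no points over the boundary of $\mathcal T$, and $|z|+|v|=O(\varepsilon)$ on it. It is forward invariant by (18). It contains the stated initial states, because

$$H(s,\varepsilon x)=\varepsilon^2\big(\tfrac12\mu(x,x)+\varphi(s)\big)+O(\varepsilon^4).$$

If $\dot H=0$, then (18) forces $w=0$ and $y=0$, and hence $u_1=0$. LaSalle's principle and the last statement of Lemma IV.4 give convergence to the critical set at rest.

Now assume that the critical points in $\mathcal K$ are nondegenerate. There are finitely many, so each trajectory converges to one of them. Near such a point the closed loop is the linear system

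$$g\ddot x+\varepsilon\,gGRG^Tg\,\dot x+gAx=0$$

plus a remainder whose Lipschitz constant tends to zero at the equilibrium. Indeed, the nonsmooth terms are either locally Lipschitz and HD2, or products of two locally Lipschitz factors that vanish there.

This linear system has no eigenvalue $i\omega$ with $\omega$ real. Zero is excluded by nondegeneracy. If $\omega\neq0$, pair the eigenvalue equation with the conjugate eigenvector and take imaginary parts. This gives $G^Tgx=0$, and then $Ax=\omega^2x$. That is impossible, because the forms $g(G_i,A^j\,\cdot\,)$ span near $Z$.

At a minimum, the quadratic energy is positive definite and nonincreasing. All eigenvalues then have negative real part, and the equilibrium is exponentially stable.

At any other critical point, a linear solution with negative energy cannot tend to zero, so there is an unstable eigenvalue. We use the stable manifold theorem for small Lipschitz perturbations of a hyperbolic linear system [24, Ch. 5]. It says that the states whose forward orbits stay near the equilibrium lie in a Lipschitz graph over the stable subspace. This graph has measure zero. Flow maps are locally bi-Lipschitz, so the whole basin of the equilibrium has measure zero.

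**(d)** Use new tubular coordinates $(s,z)$, modeled on the range of $A$ at $\sigma=0$. This bundle is the $g$-orthogonal complement of $T\mathcal S$, and $A$ is positive definite on it. Dots on $z$ denote covariant derivatives for a metric connection on this bundle. Put $r=|z|+|\dot z|$. By (c), both $r$ and $|\dot s|$ are $O(\varepsilon)$.

In these coordinates,

$$F(s,z,\sigma)=F(s,0,\sigma)+Az+O(|z|^2+\sigma|z|).$$

By (7), the tangential part of $F(s,0,\sigma)$ is $\sigma\mu^{-1}d\varphi+O(\sigma^2)$. We also have $|w|y=O(\varepsilon^3)$ and $y=Y\dot s+O(r+\varepsilon^3)$. The quadratic terms and $u_1$ have Lipschitz constants $O(\varepsilon)$ in velocity and $O(\varepsilon^2)$ in position.

In the tangential equation, the term $b_0$ in (12) cancels the contribution of $J-GU$. The closed loop therefore reads

$$\mu\nabla^\mu_{\dot s}\dot s+b(s,\dot s)=-\varepsilon^2d\varphi-\varepsilon B_0(s,\dot s/\varepsilon)\dot s+O(\varepsilon r+\varepsilon^3), \tag{20}$$

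$$\ddot z=-A(s)z+\varepsilon^2\Phi(s,\dot s/\varepsilon)+O(\varepsilon r+\varepsilon^3), \tag{21}$$

where $\Phi$ is locally Lipschitz and independent of $\varepsilon$.

By (20), the point $(s,\dot s/\varepsilon)$ moves at speed $O(\varepsilon)$. So $z_*=\varepsilon^2A^{-1}\Phi$ satisfies $\dot z_*=O(\varepsilon^3)$ almost everywhere. Put

$$E=g(\dot z,\dot z)+g\big(A(z-z_*),z-z_*\big).$$

Then $r\le C(\sqrt E+\varepsilon^2)$. Differentiating and using (21) gives

$$\dot E\le C\varepsilon E+C\sqrt E\,(\varepsilon r+\varepsilon^3)\le C'\varepsilon(E+\varepsilon^4).$$

Since $E(0)=O(\varepsilon^4)$, Gronwall's inequality gives $r=O(\varepsilon^2)$ for $t\le t_1/\varepsilon$. In the time variable $\varepsilon t$, equation (20) is then (6) with an error $O(\varepsilon)$. A second use of Gronwall's inequality proves the estimate in (d).

Finally, suppose $\bar s$ converges to a nondegenerate minimum $s_*$. Its velocity tends to zero, because its limit set is invariant. Take a small ball around $s_*$ that contains no other critical point. Take $\delta>0$, as small as we like, with $\varphi\ge\varphi(s_*)+2\delta$ on its boundary. Choose $t_1$ so that, from then on, $\bar s$ is inside the ball with energy below $\varphi(s_*)+\delta/2$.

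For small $\varepsilon$, the estimates above give $H<\varepsilon^2(\varphi(s_*)+\delta)$ at time $t_1/\varepsilon$. By (18) and (19), $\rho(q)$ then stays in the ball, and $|v|^2/\varepsilon^2\le C\delta$. By (c), $q$ converges to $s_*$. The ball and $\delta$ were arbitrary, so the distance in (d) tends to zero uniformly in time. ∎

### E. Theorem IV.5 on smooth energies

Let $K(q,p)$ be the Legendre dual of $L$, so that $M^{-1}=K_{pp}$. Compare the accelerations in (2) and (3) modulo the range of $G$, and let $v\to0$ along a ray. For every covector $\omega$ that annihilates $G$, and every $p\ne0$, we get

$$K_{pp}(q,p)(\omega,d\psi)=\omega(a). \tag{22}$$

In particular, $d\psi$ vanishes only at equilibria of the robot. So it is nonzero on a dense set.

Fix a point where $p_0=d\psi\ne0$, and put $\ell(p)=\omega(K_p(p))$. This function is positively homogeneous of degree one. By (22), its derivative in the direction $p_0$ is constant, and by Euler's identity the constant is $\ell(p_0)$. For $p$ not parallel to $p_0$ and $\alpha>0$, it follows that

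$$\ell(p)=\ell(p+\alpha p_0)-\alpha\ell(p_0)=\alpha\big[\ell(p_0+p/\alpha)-\ell(p_0)\big].$$

As $\alpha\to\infty$, the right side tends to $d\ell_{p_0}(p)$. So $\ell$ is linear. This is the step that fails for gated energies, all of whose switching surfaces pass through this direction.

Thus $K_{pp}(q,p)\omega$ does not depend on $p$. By continuity, this holds at every $q$. Define $g^{-1}$ as the average of $K_{pp}$ over the unit covectors at $q$. Then $g^{-1}\omega=K_{pp}\omega$, and (22) is the first equation in (5).

Let $v=g^{-1}\omega\in W$. Euler's identity gives $v=K_p(\omega)$, so $\partial_vL=gv$ and $L=\frac12g(v,v)$. The difference $L-\frac12g(v,v)$ therefore vanishes on the subbundle $W$, together with its velocity gradient. Hence its full differential vanishes there.

On $W$ we now have

$$\dot H=T(v)+d\psi(v)-\omega(a)=T(v).$$

By (2), this is nonpositive. Since $T$ is odd, $T|_W=0$. ∎
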